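\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ED}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}

\begin{document}

\title{Short Proofs for Likelihood Ratio Analysis in the Skorokhod $M_1$
  Topology (and for the Poissonian Smooth Change-Point Model)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
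Amiri and Dachian recently carried the Ibragimov--Khasminskii method over to
the Skorokhod $M_1$ topology.  They used it to find the limiting distribution
and moments of the maximum likelihood estimator of a smooth change-point of a
Poisson intensity, when the transition has length $o(1/n)$.  We give short,
self-contained proofs of their two main theorems, with unchanged hypotheses
and conclusions.  The general theorem, on the tails and the $M_1$ modulus of
the likelihood ratio, follows from one averaging inequality.  The theorem on
the estimator needs neither the general theorem nor any function space.  The
log-likelihood is a linear function plus a monotone one, so its pointwise
convergence is enough, and a thinning construction provides this convergence.

\medskip
\noindent\textbf{Keywords:} likelihood ratio analysis; Skorokhod $M_1$
topology; maximum likelihood estimator; smooth change-point; Poisson processes.
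\end{abstract}

\section{Introduction}

Let an observation $X^{(n)}$ have likelihood $L\bigl(\theta,X^{(n)}\bigr)$,
where $\theta\in\Theta=(\alpha,\beta)$.  The method of \citet{IbHas81} studies
the maximum likelihood estimator (MLE) $\hat\theta_n$ through the
\emph{normalized likelihood ratio}
\[
Z_n(u)=\frac{L\bigl(\theta+u\varphi_n,X^{(n)}\bigr)}
{L\bigl(\theta,X^{(n)}\bigr)}\,,\qquad
u\in\UU_n=\varphi_n^{-1}(\Theta-\theta),
\]
which is maximal at $\hat u_n=\varphi_n^{-1}(\hat\theta_n-\theta)$.  One shows
that $Z_n$ converges weakly in a function space, and concludes that $\hat u_n$
converges to the maximizer of the limit.  Traditionally, the space carries the
uniform topology or the topology $J_1$ of \citet{Sko}; see \citet{Kut98} for
Poissonian observations.

In the \emph{smooth change-point\/} model of \citet{AD21}, a Poisson intensity
climbs or drops along a ramp of length $\delta_n$.  When $n\delta_n\to0$ (the
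\emph{fast regime\/}), the processes $Z_n$ are continuous and their limit has
jumps, which rules out both topologies.  The behavior of the MLE was
conjectured in that paper and established in \citet{AD26}, with a preliminary
account in the thesis \citet{Amiri22}.  The 2026 paper has two main theorems.
Its Theorem~10 controls, in a general model, the tails of $Z_n$ and its
modulus of continuity for the weaker topology~$M_1$.  Its Theorem~24 gives the
asymptotics of the MLE in the fast regime.  We know of no other proofs of
these results.  Here we prove both of them (Theorems~\ref{T-general}
and~\ref{T-MLE} below) by simpler arguments, which are independent of each
other.

The original proof of the general theorem discretizes $Z_n$ twice, each time
with a specially tuned grid and a union bound over its nodes.  We use no grid.
A nonnegative function is bounded by its $M_1$ modulus plus twice its local
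average, and the hypotheses control exactly these two terms.  The averaging is
borrowed from the usual proof of the Sobolev inequality on an interval.

The gain is larger for the MLE.  The original proof combines the general
theorem with a Prokhorov-type criterion for $M_1$, the continuity of supremum
functionals, a calculus of one-sided moduli, two lemmas of \citet{AD21} and
the argument of \citet{IbHas81} for moments.  We invoke none of these.  We do
keep two ideas of Amiri and Dachian, and prove them in a few lines: the
one-sided Lipschitz property of $\ln Z_n$ \citep[Lemma~25]{AD26}, and the
exponential decay of $\Ex_\theta Z_n^{1/2}(u)$ \citep{AD21}.  They use the
first property to estimate the $M_1$ modulus.  We apply it at the single
point~$\hat u_n$.  It then says that $Z_n$ stays nearly maximal on one side of
$\hat u_n$, which yields both an exponential moment for $\hat u_n$ and the
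identification of its limit.

The principle that a shape constraint makes pointwise convergence sufficient
is well known for convex criteria \citep{HjoPol}, and also for the $M_1$
convergence of monotone functions \citep[Chapter~12]{Whitt}.  Our passage to
the limit is an elementary case of the epi-convergence argument
\citep[Chapter~7]{RocWet}, which \citet{CheHon} applied to densities with
jumps.  Thinning is the classical construction of \citet{LewShe}.  Apart from
textbook probability, we rely only on the basic properties of Poisson
processes \citep{Kingman}.

Section~\ref{Sec-general} treats the general method and
Section~\ref{Sec-Poisson}, which can be read first, treats the Poissonian
model.  Section~\ref{Sec-Discussion} comments on the scope of the arguments.
Throughout, we call $u$ a \emph{maximizer\/} of a càdlàg function $f$ if
$f^\pm(u)=\max\{f(u-),f(u)\}$ equals $\sup f$, and we write $\Longrightarrow$
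for convergence in distribution.

\section{Likelihood ratio analysis in the Skorokhod $M_1$ topology}
\label{Sec-general}

In this section, $Z_n$ is extended to a nonnegative process on $\RR$, without
increasing its supremum.  Its trajectories lie in the space $\ED_0(\RR)$ of
càdlàg functions tending to $0$ at~$\pm\infty$.  Let $d(x;[y,z])$ be the
distance from $x$ to the segment with ends $y$ and~$z$.  The $M_1$ moduli of
$f\in\ED_0(\RR)$, restricted to $I\subset\RR$ and global, are
\begin{align*}
\Delta_h(f;I)&=\sup_{u\in I}\ \ \sup_{u-h\leq u'\leq u\leq u''\leq u+h}
d\bigl(f(u);[f(u'),f(u'')]\bigr),\\
\Delta_h(f)&=\Delta_h(f;\RR)+\sup_{|u|>1/h}|f(u)|.
\end{align*}

\subsection{Controlling the tails and the modulus of continuity}

The following is Theorem~10 of \citet{AD26}.  We put $I_l=[l,l+1]$.

\begin{theorem}
\label{T-general}
Let $\KK\subset\Theta$ be compact.  Assume that there are $\gamma,\kappa>0$
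and a polynomially bounded function $B$ such that, for all $n\in\NN^*$ and
$\theta\in\KK$,
\begin{itemize}
\item[$(\mathcal A)$]
  $\Pb_\theta\bigl(\Delta_h(Z_n^{1/2};I_l)>h^\gamma\bigr)\leq B(l)\,h^\gamma$
  for all $h>0$ and $l\in\ZZ$;
\item[$(\mathcal B)$] $\Ex_\theta Z_n^{1/2}(u)\leq e^{-\kappa|u|}$ for all
  $u\in\RR$.
\end{itemize}
Then, with constants $b,C>0$ independent of $n\in\NN^*$ and $\theta\in\KK$,
\begin{itemize}
\item[$(i)$] $\Pb_\theta\bigl(\sup_{u\in I_l}Z_n(u)>e^{-b|l|}\bigr)\leq
  Ce^{-b|l|}$ for all $l\in\ZZ$;
\item[$(ii)$] $\Pb_\theta\bigl(\sup_{|u|>A}Z_n(u)>e^{-bA}\bigr)\leq Ce^{-bA}$
  for all $A\in\NN$;
\item[$(iii)$] $\lim_{h\to0}\,\limsup_{n\to\infty}\,\sup_{\theta\in\KK}
  \Pb_\theta\bigl(\Delta_h(Z_n)>\varepsilon\bigr)=0$ for all $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $f=Z_n^{1/2}$, $S_l=\sup_{I_l}f$ and $W_l(h)=\Delta_h(f;I_l)$.  As
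$f\geq0$, we have
\[
f(u)\leq W_l(h)+f(u-t)+f(u+t),\qquad u\in I_l,\quad 0<t\leq h\leq1.
\]
Averaging over $t\in(0,h]$ gives
\[
S_l\leq W_l(h)+\frac1h\int_{l-1}^{l+2}f(v)\dd v.
\]
By $(\mathcal B)$, the integral has mean at most $De^{-\kappa|l|}$, where
$D=3e^{2\kappa}$.  So $(\mathcal A)$ and Markov's inequality yield
\begin{equation}
\label{key}
\Pb_\theta(S_l>h^\gamma+x)\leq B(l)\,h^\gamma+\frac{De^{-\kappa|l|}}{hx}\,,
\qquad 0<h\leq1,\quad x>0.
\end{equation}

For $(i)$, take $h=x=e^{-\kappa|l|/3}$ and fix
$0<b<\kappa\min\{\gamma,1\}/3$.  Then~\eqref{key} reads
$\Pb_\theta\bigl(S_l^2>(h^\gamma+h)^2\bigr)\leq B(l)h^\gamma+Dh$.  Both
$(h^\gamma+h)^2$ and $B(l)h^\gamma+Dh$ are at most $e^{-b|l|}$ once $|l|$
exceeds some~$l_0$.  This proves $(i)$ with $C=e^{bl_0}$, the bound being
trivial for $|l|\leq l_0$.

For $(ii)$, note that the intervals $I_l$ with $|l|\geq A$ cover $\{|u|>A\}$.
Summing $(i)$ over them gives $(ii)$, after $C$ is replaced by
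$2C/(1-e^{-b})$.

For $(iii)$, let $A\in\NN^*$, $h\leq1/A$ and
$u-h\leq u'\leq u\leq u''\leq u+h$.  If $u\in I_l$, some $y\in[f(u'),f(u'')]$
is within $W_l(h)$ of $f(u)$, and then $y^2\in[Z_n(u'),Z_n(u'')]$ is within
$W_l(h)\bigl(2S_l+W_l(h)\bigr)$ of~$Z_n(u)$.  If $|u|>A$, then $|u'|>A$ or
$|u''|>A$, so $Z_n(u')$ or $Z_n(u'')$ is within $\sup_{|v|>A}Z_n(v)$
of~$Z_n(u)$.  Hence
\[
\Delta_h(Z_n)\leq\max_{|l|\leq A}W_l(h)\bigl(2S_l+W_l(h)\bigr)
+2\sup_{|v|>A}Z_n(v).
\]
For each $l$, uniformly in $n$ and $\theta$, the variable $W_l(h)$ tends to
$0$ in probability as $h\to0$ by $(\mathcal A)$, and $S_l$ is bounded in
probability (in~\eqref{key}, take $h$ small and then $x$ large).  Thus the
maximum tends to $0$ in probability, uniformly.  If $2e^{-bA}<\varepsilon$, it
follows from $(ii)$ that
\[
\limsup_{h\to0}\ \sup_{n}\ \sup_{\theta\in\KK}
\Pb_\theta\bigl(\Delta_h(Z_n)>\varepsilon\bigr)\leq Ce^{-bA},
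\]
and it remains to let $A\to\infty$.
\end{proof}

\begin{remark}
The proof uses $(\mathcal A)$ only for small $h$, tolerates a constant factor
in $(\mathcal B)$, and can be restricted to $n\geq n_0$.  So it also covers
the variants in Remarks~11--13 of \citet{AD26}.
\end{remark}

\subsection{Passing from the likelihood ratio to the MLE}

The last step of the method \citep[Section~2.3]{AD26} can be shortened as
well.  We use the closed-set form of the argmax theorem, as in
\citet[Section~3.2]{VaaWel}; see \citet{FerRos} for its $J_1$ versions.  The
$M_1$ distance between $f$ and $g$ is the infimum of the uniform distances
between ordered parametrizations of their completed graphs $\Gamma_f$ and
$\Gamma_g$, where $\Gamma_f$ is the closed set
$\{(u,y):y\in[f(u-),f(u)]\}$.  All we need is that it dominates the Hausdorff
distance between $\Gamma_f$ and~$\Gamma_g$.

\begin{proposition}
If $Z_n$ converges weakly to $Z$ in $\ED_0(\RR)$ for the topology $M_1$, and
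$Z$ almost surely has a unique maximizer $\eta$, then
$\hat u_n\Longrightarrow\eta$.
\end{proposition}

\begin{proof}
For a closed set $F\subset\RR$, let $\mathcal C$ be the set of
$f\in\ED_0(\RR)$ that satisfy $\sup f\geq1$ and have a maximizer in~$F$.  This
set is closed.  Indeed, let $f_k\in\mathcal C$ have maximizers $u_k\in F$ and
tend to~$f$.  Then $\sup f_k\to\sup f\geq1$, and the points $(u_k,\sup f_k)$
approach the compact set $\Gamma_f\cap\{y\geq1/2\}$.  So they have a limit
point $(u,\sup f)\in\Gamma_f$ with $u\in F$, that is, $f\in\mathcal C$.  Since
$Z_n(0)=1$, the portmanteau theorem gives
\[
\limsup_n\Pb_\theta(\hat u_n\in F)\leq\limsup_n\Pb_\theta(Z_n\in\mathcal C)
\leq\Pb(Z\in\mathcal C)\leq\Pb(\eta\in F).\qedhere
\]
\end{proof}

\section{The smooth change-point model for Poisson processes}
\label{Sec-Poisson}

Fix $0<\alpha<\beta<\tau$, a continuous function $\psi>0$ on $[0,\tau]$, a
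number $r>-\min\psi$ and a sequence $\delta_n>0$.  It is understood that
$r\neq0$, since otherwise the model does not depend on~$\theta$.  The
observation $X^{(n)}$ consists of $n$ independent Poisson processes
$X_1,\dots,X_n$ on $[0,\tau]$ with intensity
\[
\lambda_\theta(t)=\psi(t)+r\,H\Bigl(\frac{t-\theta}{\delta_n}\Bigr),\qquad
H(x)=\min\bigl\{1,\max\{x,0\}\bigr\},
\]
where $\theta\in\Theta=(\alpha,\beta)$.  The likelihood
\[
L\bigl(\theta,X^{(n)}\bigr)=\exp\biggl\{\sum_{j=1}^n\int_0^\tau
\ln\lambda_\theta(t)\dd X_j(t)
-n\int_0^\tau\bigl(\lambda_\theta(t)-1\bigr)\dd t\biggr\}
\]
is continuous in~$\theta$.  The MLE $\hat\theta_n$ is any measurable choice of
a point of $[\alpha,\beta]$ where the likelihood equals its supremum
over~$\Theta$.

Put $a=\psi(\theta)$ and $b=a+r$.  Given independent Poisson processes $Y^+$
and $Y^-$ on $\RR_+$ with respective rates $b$ and $a$, define
\[
\ln Z^\star_{a,b}(u)=ru+\begin{cases}
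Y^+(u)\,\ln(a/b),&u\geq0,\\
Y^-\bigl((-u)-\bigr)\,\ln(b/a),&u<0.
\end{cases}
\]
This process also arises for an instantaneous change of intensity
\citep{Kut98}.  Let $\eta_{a,b}$ be its maximizer; its almost sure existence
and uniqueness are checked below.  The following is Theorem~24 of
\citet{AD26}.

\begin{theorem}
\label{T-MLE}
Let $n\delta_n\to0$.  Then, uniformly in $\theta$ on every compact set
$\KK\subset\Theta$,
\begin{itemize}
\item $\hat\theta_n\to\theta$ in probability;
\item $n(\hat\theta_n-\theta)\Longrightarrow\eta_{a,b}$;
\item $n^p\,\Ex_\theta|\hat\theta_n-\theta|^p\to\Ex|\eta_{a,b}|^p$ for every
  $p>0$.
\end{itemize}
\end{theorem}

We take $\varphi_n=1/n$, and consider only $n$ so large that $n\delta_n\leq1$,
$n\alpha\geq1$ and $n(\tau-\beta)\geq2$.  Pool the events of $X_1,\dots,X_n$
and rescale time by $s=n(t-\theta)$.  Under $\Pb_\theta$, this gives a Poisson
point set $N_n$ in $\TT_n=[-n\theta,n(\tau-\theta)]$ with intensity
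$\mu_{n,0}$, where
\[
\mu_{n,u}(s)=\psi\Bigl(\theta+\frac sn\Bigr)
+r\,H\Bigl(\frac{s-u}{n\delta_n}\Bigr).
\]
These functions are bounded away from $0$, and bounded above by
$M=\max\psi+|r|$.  Let $\VV_n=[n(\alpha-\theta)-1,n(\beta-\theta)+1]$.  For
$u\in\VV_n$, the ramp $[u,u+n\delta_n]$ lies in $\TT_n$, so
$\int_{\TT_n}(\mu_{n,0}-\mu_{n,u})\dd s=ru$.  Therefore
\begin{equation}
\label{LR}
Z_n(u)=e^{ru}\prod_{s\in N_n}\frac{\mu_{n,u}(s)}{\mu_{n,0}(s)}
\end{equation}
on $\UU_n$, and we use this formula to define $Z_n$ on all of~$\VV_n$.  Each
factor of the product is nonincreasing in $u$ if $r>0$, and nondecreasing if
$r<0$.  In both cases, for $u,v\in\VV_n$,
\begin{equation}
\label{mono}
Z_n(u)\leq e^{r(u-v)}Z_n(v)\qquad\text{whenever }r(u-v)\geq0.
\end{equation}
We use this inequality twice, both times at
$u=\hat u_n=n(\hat\theta_n-\theta)$.  The first use localizes the estimator.

\begin{lemma}
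\label{L-tail}
There are $c,C>0$, independent of $n$ and $\theta\in\Theta$, such that
$\Ex_\theta\,e^{c|\hat u_n|}\leq C$.
\end{lemma}

\begin{proof}
Let $c=r^2/(16M)$ and $v\in\VV_n$.  Between the two ramps, on a set of length
at least $|v|-1$, we have $|\mu_{n,v}-\mu_{n,0}|=|r|$, and hence
$(\sqrt{\mu_{n,v}}-\sqrt{\mu_{n,0}})^2\geq r^2/(4M)=4c$.  The Poisson
identity $\Ex_\theta\prod_{s\in N_n}g(s)=\exp\int_{\TT_n}(g-1)\mu_{n,0}\dd s$,
valid for bounded measurable $g\geq0$, now gives
\[
\Ex_\theta Z_n^{1/2}(v)=\exp\biggl\{-\frac12\int_{\TT_n}
\bigl(\sqrt{\mu_{n,v}}-\sqrt{\mu_{n,0}}\bigr)^2\dd s\biggr\}
\leq e^{-2c(|v|-1)}.
\]
Since $Z_n(\hat u_n)\geq Z_n(0)=1$, the inequality~\eqref{mono} shows that
$Z_n\geq e^{-|r|}$ on a unit interval with endpoint~$\hat u_n$.  This interval
lies in $\VV_n$, and its points satisfy $|v|\geq|\hat u_n|-1$.  So
\[
e^{c|\hat u_n|}\leq e^{c+|r|/2}\int_{\VV_n}e^{c|v|}Z_n^{1/2}(v)\dd v.
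\]
Taking expectations proves the lemma with $C=2e^{3c+|r|/2}/c$.
\end{proof}

To obtain uniformity, we let the true parameter vary with~$n$.  In the next
two lemmas $\theta_n\to\theta$ in $\Theta$, the objects $\TT_n$, $\UU_n$,
$N_n$, $\mu_{n,u}$, $Z_n$ and $\hat u_n$ refer to the true value $\theta_n$,
and $a$ and $b$ refer to~$\theta$.

\begin{lemma}
\label{L-coupling}
The observations $X^{(n)}$, with laws $\Pb_{\theta_n}$, and the process
$Z=Z^\star_{a,b}$ can be realized on one probability space so that, almost
surely, $Z_n(u)\to Z(u)$ at every continuity point $u$ of~$Z$.
\end{lemma}

\begin{proof}
Put $\mu_u(s)=a+r\mathbf{1}_{\{s>u\}}$.  As $\psi$ is continuous and
$n\delta_n\to0$, we have $\mu_{n,u}(s)\to\mu_u(s)$ for $s\neq u$.  Take a unit
rate Poisson point set $\Pi$ in $\RR\times[0,M]$, and set
\[
N_n=\{s\in\TT_n:(s,y)\in\Pi,\ y\leq\mu_{n,0}(s)\},\qquad
N=\{s\in\RR:(s,y)\in\Pi,\ y\leq\mu_0(s)\}.
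\]
These are Poisson point sets with intensities $\mu_{n,0}$ and~$\mu_0$.  We
obtain $X^{(n)}$ by undoing the rescaling and allotting the points of $N_n$
independently and uniformly to $X_1,\dots,X_n$.  Define
\begin{equation}
\label{LLR}
Z(u)=e^{ru}\prod_{s\in N}\frac{\mu_u(s)}{\mu_0(s)}\,.
\end{equation}
The factors equal $a/b$ for $0<s\leq u$, $b/a$ for $u<s\leq0$, and $1$
otherwise.  So $Z$ is a version of $Z^\star_{a,b}$, and its set of jumps
is~$N$.

Almost surely, $\Pi$ is locally finite and avoids both the line $s=0$ and the
graph of~$\mu_0$.  Then, on any bounded interval, $N_n$ coincides with $N$ for
all large~$n$.  Only the points with $|s|\leq|u|+1$ contribute to~\eqref{LR}
and~\eqref{LLR}.  So the two products eventually run over the same finite set,
and for $u\notin N$ they converge factor by factor.
\end{proof}

The second use of~\eqref{mono} turns this pointwise convergence into
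convergence of the maximizers.

\begin{lemma}
\label{L-argmax}
On the same probability space, $Z$ almost surely has exactly one maximizer
$\eta$, and $\hat u_n\to\eta$ in probability.
\end{lemma}

\begin{proof}
Off $N$, the function $\ln Z$ has slope $r\neq0$, so all maximizers belong
to~$N$.  Since $\ln Z^\pm(s)-rs\in\ln(b/a)\,\ZZ$, two distinct maximizers
$s,s'$ would satisfy $r(s-s')\in\ln(b/a)\,\ZZ$.  Almost surely $N$ contains no
such pair, because its points in a bounded interval, given their number, are
independent and have a density.  Thus there is at most one maximizer.

Fix an outcome for which the convergence of Lemma~\ref{L-coupling} holds, and
suppose that $\hat u_n\to u^*\in\RR$ along a subsequence.  Let $v,w\notin N$
with $r(u^*-v)>0$.  Far enough in the subsequence, $v,w\in\UU_n$ and
$r(\hat u_n-v)>0$, so
\[
Z_n(w)\leq Z_n(\hat u_n)\leq e^{r(\hat u_n-v)}Z_n(v)
\]
by~\eqref{mono}.  In the limit, $Z(w)\leq e^{r(u^*-v)}Z(v)$.  Letting
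$v\to u^*$, we get $Z(w)\leq Z^\pm(u^*)$ for all $w\notin N$, and then for all
$w$ by right-continuity.  So every finite limit point of $(\hat u_n)$ is a
maximizer of~$Z$.

By Lemma~\ref{L-tail} and Fatou's lemma, $\liminf|\hat u_n|<\infty$ almost
surely.  Hence the maximizer $\eta$ exists, and it is the only finite limit
point of~$(\hat u_n)$.  For any $\varepsilon,A>0$, almost surely only finitely
many of the events $\{|\hat u_n-\eta|>\varepsilon,\ |\hat u_n|\leq A\}$ occur,
so their probabilities tend to~$0$.  It remains to note that
$\Pb(|\hat u_n|>A)\leq Ce^{-cA}$ by Lemma~\ref{L-tail}, and to let
$A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-MLE}]
Lemma~\ref{L-tail} gives
$\Pb_\theta(|\hat\theta_n-\theta|>\varepsilon)\leq Ce^{-cn\varepsilon}$, which
is uniform consistency.  For a continuous function $g$ of at most polynomial
growth, put
\[
G_n(\theta)=\Ex_\theta\,g\bigl(n(\hat\theta_n-\theta)\bigr),\qquad
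G(\theta)=\Ex\,g\bigl(\eta_{\psi(\theta),\psi(\theta)+r}\bigr).
\]
The other two assertions say that $G_n\to G$ uniformly on $\KK$, for bounded
$g$ and for $g(u)=|u|^p$ respectively.  In Lemma~\ref{L-argmax}, the variables
$g(\hat u_n)$ are uniformly integrable by Lemma~\ref{L-tail}.  So $G$ is
finite, and
\begin{equation}
\label{cc}
G_n(\theta_n)\to G(\theta)\qquad\text{whenever }\theta_n\to\theta
\text{ in }\Theta.
\end{equation}

This implies uniform convergence on $\KK$ by a standard argument.  If not,
there are $\varepsilon>0$, $n_k\uparrow\infty$ and $t_k\to\theta$ in $\KK$
with $|G_{n_k}(t_k)-G(t_k)|\geq\varepsilon$.  By~\eqref{cc} for constant
sequences, we can choose $m_k\uparrow\infty$ with $G_{m_k}(t_k)-G(t_k)\to0$.
But $G_{n_k}(t_k)$ and $G_{m_k}(t_k)$ both tend to $G(\theta)$ by~\eqref{cc}
(put $\theta_n=\theta$ at the missing indices), which is a contradiction.
\end{proof}

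\section{Conclusion and discussion}
\label{Sec-Discussion}

Both proofs exploit the fact that the likelihood ratio has no narrow peaks, so
that a large value is visible in an integral of~$Z_n^{1/2}$.  In a general
model this follows from the condition on the $M_1$ modulus.  In the Poissonian
model it holds on every trajectory, by~\eqref{mono}.  This is why we could
bypass the $M_1$ convergence of $Z_n$ to $Z^\star_{a,b}$, which \citet{AD26}
establish on the way to Theorem~\ref{T-MLE}.  That convergence keeps its
interest for other functionals of the likelihood ratio.

Section~\ref{Sec-Poisson} never uses the linearity of the ramp.  It applies
unchanged if $H$ is any continuous nondecreasing function, possibly depending
on $n$, that equals $0$ on $(-\infty,0]$ and $1$ on~$[1,\infty)$.  In
particular, as long as $n\delta_n\to0$, Theorem~\ref{T-MLE} holds for the
power transitions $H(x)=x^{\kappa_n}$, $0\leq x\leq1$, $\kappa_n>0$, proposed
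for study in Section~5 of \citet{AD26}.  We have not treated the critical
regime, in which $n\delta_n$ has a finite positive limit.  There the limiting
process is different, and the uniqueness of its maximizer would need another
argument.

\end{document}
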